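# Planning with delayed feedback requires exponential time, even in a fixed environment

Claude

*Autonomous unpublished manuscript*

**Abstract** This work determines the complexity of planning in discounted Markov decision processes whose states are observed $k$ steps late. Walsh, Nouri, Li and Littman showed that the problem is NP-hard. We show that it is EXPTIME-complete, even in one fixed, nearly deterministic environment with two actions. For every $\epsilon>0$, there is a fixed environment in which no deterministic random access machine can plan in time $O(|A|^{(1-\epsilon)k})$. This bound uses no complexity assumption. When the only input is the delay, written in binary, the problem is 2EXPTIME-complete. We also show that nontrivial approximation is EXPTIME-hard in general, and we find the best accuracy attainable in polynomial time for mildly stochastic environments, unless P = NP.

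**Keywords** Delayed feedback · Markov decision processes · Planning · Computational complexity

## 1 Introduction

An agent that operates over a slow link, or behind a long perception pipeline, must commit to several actions before it learns what the first one did. The usual remedy is to attach the $k$ pending actions to the last observed state and to plan in the resulting *augmented* Markov decision process (MDP) [9]. This gives optimal behavior, but multiplies the number of states by $|A|^k$. One might hope that a better algorithm could avoid this cost, at least when the environment is known in advance and only the delay grows. This paper shows that no deterministic algorithm can.

The closest prior work is that of Walsh, Nouri, Li and Littman [17]. They proved that an equivalent undelayed MDP may need $\Omega(|A|^k)$ states, which constrains only planners that build such an MDP. They also proved that planning is NP-hard, by a reduction from unobservable MDPs [14], and proposed Model Based Simulation (MBS) for nearly deterministic dynamics. Later work has greatly sharpened the statistical theory [2, 11], but its evidence of computational hardness still rests on unobservable MDPs. Higher lower bounds are known for related two-player games. Deciding whether some lookahead suffices in a delay game is EXPTIME-complete [10], and safety games under a given binary delay are PSPACE-hard and in 2EXPTIME [5]. In those results the game is part of the input.

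We strengthen the planning results of [17] as follows. Values are normalized to $[0,1]$, $\gamma$ is the discount factor, and $\delta$ bounds the chance of an unexpected transition.

| Question | Walsh et al. [17] | This work |
|---|---|---|
| Exact planning | NP-hard | EXPTIME-complete in a fixed MDP |
| Dependence on $k$ | $\Omega(\lvert A\rvert^k)$ states in an equivalent MDP | No $O(\lvert A\rvert^{(1-\epsilon)k})$-time algorithm |
| Binary delay | Not considered | 2EXPTIME-complete with $k$ as the only input |
| General approximation | Not considered | EXPTIME-hard to tell 1 from nearly 0 |
| Mildly stochastic case | Error $\frac{\gamma\delta}{1-\gamma}$ | Error $\frac{\gamma\delta}{2(1-\gamma+\gamma\delta)}$, optimal unless P = NP |

Section 2 gives definitions and Sect. 3 describes the algorithms behind our upper bounds. Section 4 presents the results. The hardness proofs are in the appendices.

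## 2 Definitions

A finite MDP is a tuple $\langle S,A,P,R,\gamma\rangle$ with transition probabilities $P(s,a,s')$, rewards $R:S\to[0,1]$ and discount $\gamma\in(0,1)$. All numbers are rationals written in binary. The MDP is *$\delta$-mildly stochastic*, or *$\delta$-mild*, if every pair $(s,a)$ has a successor of probability at least $1-\delta$.

A *constant-delay MDP* (CDMDP) adds a delay $k$. The process starts from an *information state* $I=(s_0,a_0,\dots,a_{k-1})$. For $t\ge0$, the state $s_{t+1}$ is drawn from $P(s_t,a_t,\cdot)$, and a policy $\pi$ chooses $a_{t+k}$ as a function of $s_0,\dots,s_t$. Deterministic policies suffice (Sect. 3.1), and we consider no others.

The first $k$ rewards do not depend on the policy, and one may either count them or omit them. The two normalized values are

$$V^\pi(I)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t),\qquad U^\pi(I)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_{t+k}).$$

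We have $V^\pi(I)=c(I)+\gamma^kU^\pi(I)$, where $c(I)$ is independent of $\pi$ and computable in polynomial time. So the two criteria have the same optimal policies. Their optimal values are written $V^*$ and $U^*$.

The *CDMDP planning problem* asks, given a CDMDP, an information state $I$ and a threshold $\theta$, whether $U^*(I)\ge\theta$. The version with $V^*$ is equivalent by a change of threshold. Because $I$ is written out, $k$ is at most the input length, as in [17].

A *RAM* is a deterministic word random access machine with the usual arithmetic, Boolean and indirect addressing instructions. Unless stated otherwise, its word length is a constant times the input length. A planner may therefore address $2^{O(k)}$ cells at unit cost.

## 3 Strategies for planning under delay

### 3.1 Solution 1: The augmented approach

The augmented MDP has state space $S\times A^k$ [9]. In state $(s,a_0,\dots,a_{k-1})$, action $a$ earns $R(s)$ and leads to $(s',a_1,\dots,a_{k-1},a)$ with probability $P(s,a_0,s')$. Its normalized optimal value is $V^*$. It has a deterministic optimal policy, and linear programming solves it in time polynomial in its size [15]. Hence CDMDP planning is in EXPTIME. If $k$ is given in binary and the pending actions are all equal, the problem is in 2EXPTIME.

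### 3.2 Solution 2: MBS with a reduced discount

MBS [17] replaces each transition by its most likely outcome, predicts the current state in this deterministic model, and acts optimally for the model. We make one change, which is to solve the model with discount $\beta=\gamma(1-\delta)$.

**Algorithm 1** MBS with a reduced discount

1. Input: a $\delta$-mild CDMDP and $I=(s_0,a_0,\dots,a_{k-1})$.
2. Let $\bar T(s,a)$ be a most likely successor of $(s,a)$.
3. Solve the deterministic MDP $\langle S,A,\bar T,R,\beta\rangle$, obtaining an optimal policy $\bar\pi$ and its unnormalized value $\bar V$.
4. Set $\bar s_0=s_0$ and $\bar s_{t+1}=\bar T(\bar s_t,a_t)$ for $t<k$.
5. Return the action $\bar\pi(\bar s_k)$ and the number $\underline V=(1-\gamma)\big(\sum_{t<k}\beta^tR(\bar s_t)+\beta^k\bar V(\bar s_k)\big)$.

## 4 Theoretical analysis of delayed planning

### 4.1 Planning results I: exact planning

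In our main theorem the states, transitions, rewards, discount and threshold are all constants. The input is just an observation and a list of pending actions. The proof is in Appendix A.

**Theorem 1** *Fix rationals $\gamma,\delta,\epsilon\in(0,1)$ and a finite action set $A$ with $|A|\ge2$. There are a $\delta$-mild MDP with actions $A$, discount $\gamma$ and rewards in $\{0,\frac12,1\}$, and a rational $\theta$, with the following properties.*

*(a) Given $I\in S\times A^k$, deciding whether $U^*(I)\ge\theta$ is EXPTIME-complete.*

*(b) No RAM decides this question in time $O(|A|^{(1-\epsilon)k})$.*

*(c) No RAM computes an optimal action for a given $I$ in time $O(|A|^{(1-\epsilon)k})$.*

The instances used in the proof can be decided in time $|A|^k\,\mathrm{poly}(k)$, so on them the exponent is tight up to $\epsilon$.

The proof uses the pending actions as the tape of an alternating machine. The environment reads the oldest action while the agent appends a new one. Random audits, which the agent sees too late to react to, force the agent to copy the tape correctly. Hidden spot checks of this kind are a standard device in games of incomplete information [16].

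The difficulty is that a fixed environment cannot count to $k$, so it cannot tell which action to audit. We make the agent do the counting. Each audit draws a secret bit, and the agent ends the audit by naming it. Answering before the bit is observed gains nothing in expectation, and answering late loses value to discounting. The optimal answer therefore marks off the delay exactly.

The tight exponent also needs a simulation of RAMs that wastes almost no tape. For this we adapt the read-once memory and online routing that Heath, Kolesnikov and Ostrovsky [8] and Heath [7] use to simulate RAMs by cyclic circuits.

Since the environment has no counter, the construction also works for exponentially long delays. The next theorem is proved in Appendix B.

**Theorem 2** *Fix rationals $\gamma,\delta\in(0,1)$. There are a two-action $\delta$-mild MDP with discount $\gamma$, a state $s$, an action $a$ and a rational $\theta$ such that the following problem is 2EXPTIME-complete: given only $k$ in binary, decide whether $U^*(s,a^k)\ge\theta$ under delay $k$.*

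### 4.2 Planning results II: approximate planning

Theorems 1 and 2 rely on exact comparisons, since with a fixed discount a short lookahead already gives a good approximation. When the MDP and its discount are part of the input, even coarse approximation is as hard as exact planning.

**Theorem 3** *For every $L\in\mathrm{EXPTIME}$ there is a polynomial-time map from strings $w$ to two-action CDMDPs and information states $I$ such that $V^*(I)=U^*(I)=1$ if $w\in L$, and both values are at most $2^{-|w|}$ otherwise.*

The proof, in Appendix C, uses an interactive proof system of Goldwasser, Kalai and Rothblum [6] and a discount exponentially close to 1. Since P ≠ EXPTIME, it has an unconditional consequence.

**Corollary 1** *No deterministic polynomial-time algorithm approximates the normalized optimal value of a CDMDP within a constant factor, or within an additive constant smaller than $\frac12$.*

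### 4.3 Planning results III: the mildly stochastic case

For a $\delta$-mild CDMDP, define

$$\rho=\frac{\gamma\delta}{1-\gamma+\gamma\delta}.$$

In our normalization, Theorem 3 of [17] guarantees error $\gamma\delta/(1-\gamma)$. The following bound is less than half of that. Its proof is in the spirit of the tight simulation lemma of Lobel and Parr [12].

**Theorem 4** *Algorithm 1 runs in polynomial time, and its policy $\pi$ satisfies $\underline V\le V^\pi(I)\le V^*(I)\le\underline V+\rho$. Thus $\underline V+\rho/2$ estimates $V^*(I)$ with error at most $\rho/2$, and $\pi$ loses at most $\rho$.*

*Proof* Generate each transition by first tossing a coin. With probability $1-\delta$ the next state is $\bar T(s,a)$, and otherwise it is drawn from a residual distribution. Let $E_t$ be the event that the first $t$ tosses all take the first branch, so $\Pr[E_t]=(1-\delta)^t$.

Under any policy $\pi'$, on $E_t$ the state $s_t$ is the $t$-th state $\bar s_t$ of one fixed trajectory of $\bar T$, which begins with the pending actions of $I$. Therefore

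$$V^{\pi'}(I)=(1-\gamma)\sum_t\beta^tR(\bar s_t)+(1-\gamma)\sum_t\gamma^t\,\mathbb E\big[R(s_t)\mathbf 1_{\neg E_t}\big].$$

The first term is at most $\underline V$, with equality for $\pi'=\pi$. The second lies between $0$ and $1-\frac{1-\gamma}{1-\beta}=\rho$. The running time is polynomial because the algorithm solves one MDP with $|S|$ states. □

Neither constant can be improved, as we show in Appendix D.

**Theorem 5** *Fix a rational $\rho\in(0,1)$ and a constant $c<1$. Consider two-action $\delta$-mild CDMDPs whose parameters $\gamma,\delta$ give this value of $\rho$. Unless P = NP, no polynomial-time algorithm always estimates $V^*(I)$ within $c\rho/2$, and no polynomial-time computable policy always loses at most $c\rho$.*

## 5 Conclusions and future work

Discounted planning with delayed feedback is EXPTIME-complete, and the delay alone is enough to cause this. In a fixed environment, time nearly equal to the number of augmented states can be necessary. In mildly stochastic environments, a small change to MBS gives the best worst-case guarantee available in polynomial time, unless P = NP.

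Several questions remain. Our time bound covers deterministic algorithms only. For arbitrary thresholds the upper bound is $|A|^{O(k)}$, and we do not know whether $|A|^k\,\mathrm{poly}(k)$ always suffices. Finally, Theorem 3 uses a growing number of states, and we do not know whether a constant number would do.

## A Appendix: Proof of Theorem 1

We reduce RAM computations to alternating machines, those machines to games played on a queue, and those games to CDMDPs. The steps are presented in reverse order.

### A.1 Coding actions

**Lemma 1** *Let $M$ be an MDP with actions $A'$ and discount $\gamma^m$, and fix a surjection $A^m\to A'$. One can construct an MDP $M^\circ$ with actions $A$ and discount $\gamma$, in time polynomial in $|M|$ and $|A|^m$, such that:*

- *$M^\circ$ has the same reward values as $M$, and is $\delta$-mild if $M$ is.*
- *Replacing the $\ell$ pending actions of an information state of $M$ by code words gives an information state of $M^\circ$ with delay $m\ell$.*
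- *From these two information states, each policy of either process translates into a policy of the other with the same $U$ and $V$.*

*Proof* The states of $M^\circ$ are pairs $(s,u)$ with $u\in A^{<m}$, and the reward is $R(s)$. Initially $u$ is empty. Each action is appended to $u$. When $u$ reaches length $m$, the action it encodes is applied to $s$ and $u$ is emptied.

For $0\le i<m$, the action at time $m(t+\ell)+i$ is chosen from the states of $M^\circ$ up to time $mt+i$. These reveal $s_0,\dots,s_t$ and otherwise only the agent's own actions. So the code word for $a_{t+\ell}$ is chosen with exactly the information available in $M$. The values agree because $(1-\gamma)\sum_{i<m}\gamma^{mt+i}=(1-\gamma^m)\gamma^{mt}$. □

### A.2 From queue games to CDMDPs

A *queue game* consists of finite sets $Q$ and $\Sigma$, nonempty sets $\Delta(q,x)\subseteq Q$, and possibly empty sets $O(q)\subseteq\Sigma$. A position is $(q,x_0\cdots x_{k-1})$ with $k\ge1$. In each round the *Writer* picks $y\in O(q)$, and loses if there is none. The *Opponent* then picks $q'\in\Delta(q,x_0)$, and the position becomes $(q',x_1\cdots x_{k-1}y)$. The Writer wins all infinite plays.

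**Lemma 2** *For every queue game and all rationals $\gamma,\delta\in(0,1)$, there are a rational $\theta$ and a $\delta$-mild MDP with discount $\gamma$, $|\Sigma|+2$ actions and rewards in $\{0,\frac12,1\}$, with the following property. Every position $I$, of any length, is an information state with $U^*(I)\le\theta$, and equality holds if and only if the Writer wins from $I$. Any policy attaining $\theta$ plays a winning strategy as long as the observed states lie in $Q$.*

*Proof* The actions are the letters of $\Sigma$ and two *claims*, $\mathrm{claim}_0$ and $\mathrm{claim}_1$. The states are the elements of $Q$, *audit states* $(q,\xi,f)\in Q\times\{0,1\}^2$, and absorbing states Win, Lose and Draw. The reward is 1 at Win, 0 at Lose, and $\frac12$ elsewhere. Let $p=\delta/2$. The transitions are:

- From $q$ under $x\in\Sigma$: with probability $p$, go to $(q,\xi,0)$ for a uniform bit $\xi$. Otherwise draw the next state from a distribution with support $\Delta(q,x)$ that gives one element weight at least $1-p$.
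- From $q$ under a claim: go to Draw.
- From $(q,\xi,f)$ under $x\in\Sigma$: go to $(q,\xi,f')$, where $f'=1$ exactly when $x\in O(q)$.
- From $(q,\xi,f)$ under $\mathrm{claim}_c$: go to Lose if $c\ne\xi$, to Win if $c=\xi$ and $f=1$, and to Draw otherwise.

The MDP is $\delta$-mild because $(1-p)^2\ge1-\delta$.

Fix a policy and put $Z=(1-\gamma)\sum_t\gamma^t(2R(s_{t+k})-1)$, so that $U=(1+\mathbb EZ)/2$. Call a history $h=(s_0,\dots,s_t)$ *quiet* if it has positive probability and lies in $Q^{t+1}$. It determines the actions $a_0,\dots,a_{t+k}$.

Let $E_h$ be the event that $h$ occurs and $s_{t+1}$ is an audit state. These events are disjoint, and $Z=0$ almost surely outside their union. We have $\Pr[E_h]=p\Pr[h]$ if $a_t\in\Sigma$, and $\Pr[E_h]=0$ otherwise. Hence, for each $t$,

$$\sum_{\text{quiet }h\in Q^{t+1}}\Pr[E_h]\le p(1-p)^t. \tag{1}$$

Suppose $\Pr[E_h]>0$. Given $E_h$, the secret bit is uniform while $a_{t+1},\dots,a_{t+k}$ are fixed. There are two cases.

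- One of these actions is a claim. The first such claim leads to Lose with probability $\frac12$, and to Win at the same moment with probability at most $\frac12$. So $\mathbb E[Z\mid E_h]\le0$.
- None of them is a claim. Then $s_{t+k+1}$ is an audit state whose flag records whether $a_{t+k}\in O(s_t)$. Win cannot be entered before time $t+k+2$, and can be entered at that time only if the flag is 1.

In both cases,

$$\mathbb E[Z\mid E_h]\le\gamma^{t+2},\quad\text{with equality only if }a_{t+k}\in O(s_t). \tag{2}$$

Combining (1) and (2) gives

$$U\le\theta:=\frac12+\frac12\sum_{t\ge0}p(1-p)^t\gamma^{t+2}=\frac12+\frac{p\gamma^2}{2(1-\gamma+\gamma p)}.$$

Suppose $U=\theta$. Then (1) is tight for every $t$, so every quiet history has $a_t\in\Sigma$ and $\Pr[E_h]>0$. Inequality (2) is also tight, so $a_{t+k}\in O(s_t)$. Moreover, every extension of $h$ by a state in $\Delta(s_t,a_t)$ is quiet. By induction the policy supplies a legal move after every sequence of Opponent moves, and is a winning strategy.

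Conversely, suppose the Writer has a winning strategy. Follow it while the observed states lie in $Q$, and claim the secret bit as soon as an audit state is observed. On $E_h$ this claim is $a_{t+k+1}$, the flag is 1, and Win is entered at time $t+k+2$. Both (1) and (2) are then tight. □

### A.3 From machines to queue games

A *game machine* is a Turing machine with two binary tapes whose lengths are fixed by the starting configuration. Each tape has one head, which can sense the ends. Each control state is deterministic, or offers the Writer a choice of two transitions, or offers the Opponent such a choice, or is *fatal*. The Writer wins if no fatal state is reached.

This is an alternating machine [1] in which the Opponent is existential, the Writer is universal, fatal states accept, and rejection is an idle loop. The Opponent wins exactly when that machine accepts.

**Lemma 3** *For every game machine and every $b\ge1$ there is a queue game with $|\Sigma|\le2^{b+6}-2$ and the following properties.*

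- *A configuration with $n\ge4b$ tape cells in total can be mapped in polynomial time to a position of length $\ell\le n/b$.*
- *The queue game simulates the machine in $O(\ell)$ rounds per step. The players have the same choices in the same order, and no others. In particular the winner is the same.*
- *For a fixed control state, the configuration with tapes $0^{b(\ell+2)}$ and $0$, and heads at the left ends, maps to $(q_0,x^\ell)$, where $q_0$ and $x$ do not depend on $\ell\ge2$.*

*Proof* Cut each tape into blocks of $b$ bits, the last possibly shorter. A letter is a block with five one-bit flags: its tape, whether it is first on that tape, whether it is last, whether it contains the head, and a choice bit. There are at most $32(2^{b+1}-1)$ letters.

Arrange the blocks of tape 1 and then tape 2 in a circle. The state $q$ holds three consecutive blocks, and the queue holds the others in order. The state also stores the machine's control state, the offsets of the heads within their blocks, and constant bookkeeping. Normally $O(q)$ contains only the oldest held block, and $\Delta(q,x)$ contains only the state that drops this block and takes in $x$. So the circle rotates. A *sweep* is a full rotation, beginning when the first block of tape 1 has just been taken in.

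One machine step takes four sweeps.

1. The first sweep records the scanned bits and whether the heads are at tape ends.
2. The second resolves any choice. For a Writer choice, $O$ offers the first block with either choice bit, and the bit is read and cleared when the block returns. For an Opponent choice, $\Delta$ offers two successors once.
3. The third rewrites the scanned bits.
4. The fourth moves the heads. A head flag can move in either direction, because any two adjacent blocks are held together at some point in the sweep.

For fatal states set $O(q)=\emptyset$. Define $\Delta$ arbitrarily on pairs that never arise. In the special configuration of the statement, the three held blocks at the start are the last block of tape 1, the only block of tape 2, and the first block of tape 1. The remaining $\ell$ blocks are identical. □

### A.4 From RAMs to machines

Steps 1 and 2 of the next proof adapt the read-once memory and online routing of [7, 8]. We give all details because we need a single address to be updated in place.

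**Lemma 4** *Let $d\ge1$ be an integer. Suppose a RAM with words of $\mathrm{poly}(N)$ bits decides $L$ in $2^{dN}\mathrm{poly}(N)$ steps on inputs of length $N$. Then there are a game machine with control states $e_0,e_1$, and a polynomial-time map from $w\in\{0,1\}^N$ to tape contents of total length $(d+1)N+O(\log N)$, such that the Opponent wins from $e_1$ exactly when $w\in L$, and from $e_0$ exactly when $w\notin L$.*

*Proof* **Step 1: read-once memory.** Store the RAM's memory at the leaves of a binary tree of depth $\mathrm{poly}(N)$, with null pointers for untouched subtrees. Simulate the RAM by a sequence of *snapshots* $C_0,C_1,\dots$, each of $\mathrm{poly}(N)$ bits. Snapshot $C_t$ contains $t$, the registers, scratch space, a pointer to the root, and at most one newly created tree node. A pointer to a node is the index of the snapshot that created it.

To access a cell, fetch the nodes on its path into scratch space, one per step. Then create a fresh copy of the path from the leaf upward, and redirect the root pointer. The fetched nodes become unreachable, so no snapshot is fetched twice. After the RAM halts, carry its answer along in a fixed bit position.

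The slowdown is polynomial in $N$, so we may use exactly $T=2^{n-1}$ snapshots, with $n=dN+O(\log N)$. Let $\sigma(t)\le t$ be the index fetched at step $t$. If nothing is fetched, put $\sigma(t)=T+t$, and regard $C_u$ as blank for $u\ge T$. Then $\sigma$ is injective with values below $2^n$. In polynomial time, $\sigma(t)$ is computable from $C_t$, and $C_{t+1}$ from $C_t$ and $C_{\sigma(t)}$.

**Step 2: routes.** Identify integers below $2^n$ with $n$-bit strings, most significant bit first. For $t<T$ and $0\le j\le n$, let $u_j(t)$ be the first $j$ bits of $\sigma(t)$, and let

$$r_j(t)=|\{t'<t:u_j(t')=u_j(t)\}|.$$

Injectivity of $\sigma$ gives $r_j(t)<2^{n-j}$. Let $y_j(t)$ be $u_j(t)$ followed by $r_j(t)$ written in $n-j$ bits. Each $y_j$ is injective, $y_0(t)=t$, and $y_n(t)=\sigma(t)$.

For $0\le j<n$ and $0\le i\le n$, let $z_{j,i}(t)$ be the first $n-i$ bits of $y_j(t)$ followed by the last $i$ bits of $y_{j+1}(t)$. In lexicographic order of $(j,i)$, these strings lead from $t$ to $\sigma(t)$ and change by at most one bit at a time. Let $\mu_j(t)$ be bit $j+1$ of $\sigma(t)$.

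We claim that, for each $(j,i)$, the pair $(z_{j,i}(t),\mu_j(t))$ determines $t$. If $i\ge n-j$, then $z_{j,i}=y_{j+1}$, which is injective. Otherwise, suppose $t<t'$ give the same pair. Then $u_{j+1}(t)=u_{j+1}(t')$, and $r_j(t),r_j(t')$ agree outside their last $i$ bits. Hence

$$0<r_{j+1}(t')-r_{j+1}(t)\le r_j(t')-r_j(t)<2^i.$$

But $r_{j+1}(t)$ and $r_{j+1}(t')$ agree modulo $2^i$, a contradiction.

**Step 3: records.** We define a family of strings called *records*. They are padded to a common length $\mathrm{poly}(N)$, and each begins with the bit 1. Each contains its own *label*, consisting of an $n$-bit *address* and an $O(\log N)$-bit *tag*. For every $t<T$ there are the following records.

- $\mathrm{Snap}(t)$ has address $t$ and tag Snap. It contains $C_t$.
- $\mathrm{Out}_{j,i}(t)$ has address $z_{j,i}(t)$ and tag $(\mathrm{Out},j,i,\mu_j(t))$. It contains $\sigma(t)$ and $y_0(t),\dots,y_{j+1}(t)$. For each bit $c$, it also contains the number of $t'\le t$ with $u_{j+1}(t')=u_j(t)c$.
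- $\mathrm{Back}_{j,i}(t)$ has address $z_{j,i}(t)$ and tag $(\mathrm{Back},j,i,\mu_j(t))$. It contains $y_0(t),\dots,y_n(t)$ and $C_{\sigma(t)}$.

By Step 2, distinct records have distinct labels. Each record can be computed from $w$ and at most two other records, its *premises*, by one of six rules.

1. $\mathrm{Snap}(0)$ needs no premise.
2. $\mathrm{Out}_{j,0}(t)$ uses $\mathrm{Snap}(t)$ if $j=0$, and $\mathrm{Out}_{j-1,n}(t)$ otherwise. If $r_j(t)>0$, it also uses the $\mathrm{Out}_{j,0}$ record with address $y_j(t)-1$. That record belongs to the latest earlier step with prefix $u_j(t)$, so its counts give $r_{j+1}(t)$ and the new counts.
3. For $i>0$, $\mathrm{Out}_{j,i}(t)$ uses $\mathrm{Out}_{j,i-1}(t)$.
4. $\mathrm{Back}_{n-1,n}(t)$ uses $\mathrm{Out}_{n-1,n}(t)$ and, if $\sigma(t)<T$, $\mathrm{Snap}(\sigma(t))$.
5. Every other $\mathrm{Back}_{j,i}(t)$ uses the Back record of $t$ with the lexicographically next index.
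6. For $t+1<T$, $\mathrm{Snap}(t+1)$ uses $\mathrm{Snap}(t)$ and $\mathrm{Back}_{0,0}(t)$.

By induction on $t$, every record has a finite derivation. Given a rule and at most two records, one can test in polynomial time whether they are premises for that rule, and if so compute the resulting record. Finally, the address of each premise is obtained from the address of the result by doing nothing, flipping one bit, or subtracting 1.

**Step 4: the game.** An *assertion* $(\lambda,i,c)$ says that a record with label $\lambda$ exists and that its $i$-th bit is $c$. Tape 1 holds $w$ and the address in $\lambda$, using $N+n$ cells. Tape 2 holds $N$, $n$, the rest of the assertion, and $O(\log N)$ bits of work space.

To defend an assertion, the Opponent names a rule, the tags of its premises, and the changes that produce their addresses. This takes $O(\log N)$ bits. The Writer then has two options.

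The first is to challenge the existence of a premise with label $\lambda'$. The game continues with the assertion $(\lambda',1,1)$.

The second is to challenge the statement that the rule applies to these premises and yields a record with label $\lambda$ and $i$-th bit $c$. A one-tape polynomial-time Turing machine decides this statement from $w,\lambda,i,c$, the rule and the premises, laid out in fields of fixed length. Its computation table is checked as in [1]:

- The Opponent begins by asserting that a designated cell of the last row shows acceptance.
- To support a cell, the Opponent names the contents of the three cells above it. The machine checks consistency, and the Writer selects one of the three.
- In the first row, the selected cell is either checked directly against the tapes, or is an input bit belonging to a premise. In the latter case the game continues with the corresponding assertion about that premise.

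A successful direct check leads to a fatal state. Any failed check leads to an idle loop. When a new assertion begins, the address on tape 1 is changed in place and the old assertion is discarded. So $O(\log N)$ cells suffice on tape 2 throughout.

If an assertion is true, the Opponent wins by truthful play, by induction on the derivation. Suppose it is false. If some named premise does not exist, the Writer challenges it. Otherwise the labels identify unique records, and the true computation table on those records does not accept. The Writer can then select a false cell in every row, unless a consistency check fails first. In all cases play reaches an idle loop or another false assertion, and no direct check succeeds. Hence the Writer wins.

Finally, state $e_c$ begins with the assertion that the answer bit of $\mathrm{Snap}(T-1)$ is $c$. □

### A.5 Completing the proof

Choose integers $b$ and $d$ so large that

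$$(1-\epsilon)\,\kappa\,(d+1)<d,\qquad\text{where }\kappa=\frac{b+6+\log_2|A|}{b}. \tag{3}$$

We use the standard diagonal language (cf. [4]). Parse a string $w$ of length $N$ as $1^j0v$, where $v$ encodes a RAM program and an integer $c\le N$. Put $w$ in $D$ if it has this form and the program, run with word length $cN$, rejects $w$ within $2^{dN}$ steps. A RAM with words of $O(N^2)$ bits decides $D$ in $2^{dN}\mathrm{poly}(N)$ steps. No RAM with linear word length decides $D$ in $o(2^{dN})$ steps, since it would err on a sufficiently padded encoding of itself.

Let $E$ be an EXPTIME-complete language decidable in time $O(2^N)$, which exists by padding. Put $L=\{0w:w\in D\}\cup\{1w:w\in E\}$. Build the MDP as follows.

1. Apply Lemma 4 to $L$, and add a control state $e$ in which the Writer chooses between $e_0$ and $e_1$.
2. Apply Lemma 3 with block length $b$.
3. Let $m=\lceil(b+6)/\log_2|A|\rceil$, and apply Lemma 2 with discount $\gamma^m$.
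4. Since $|A|^m\ge|\Sigma|+2$, apply Lemma 1.

The result is one MDP with actions $A$ and discount $\gamma$, and one threshold $\theta$.

From $w$ we can compute in polynomial time the information state $I_w$ corresponding to control state $e_0$. The Writer wins there exactly when $w\in L$, so $U^*(I_w)\ge\theta$ exactly when $w\in L$. Together with Sect. 3.1, this proves (a).

The delay of $I_w$ is $k=m\ell$, where $\ell\le((d+1)N+O(\log N))/b$. Thus

$$|A|^k\le2^{\kappa(d+1)N}\mathrm{poly}(N).$$

By (3), a planner running in time $O(|A|^{(1-\epsilon)k})$ would decide $D$ in $o(2^{dN})$ steps. It would use linear word length because $k=O(N)$. This proves (b).

For (c), start from $e$ instead. Exactly one of the Writer's two choices wins, and it reveals whether $w\in L$. An algorithm that returns optimal actions defines an optimal policy, which attains $\theta$. By Lemmas 1 and 2, this policy makes the winning choice along the history with no audit. Simulating the first machine step takes $O(k)$ calls to the algorithm, so we reach the same contradiction. □

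On these instances the queue game has at most $|Q|\,|A|^k$ positions and bounded branching. Backward propagation of the Writer's losing positions therefore decides them in time $|A|^k\,\mathrm{poly}(k)$.

## B Appendix: Proof of Theorem 2

Membership was shown in Sect. 3.1. Alternating exponential space equals 2EXPTIME [1]. By padding and closure under complement, there is a 2EXPTIME-complete language $L\subseteq\{0,1\}^*$ whose complement is accepted by a one-tape alternating machine using at most $2^{|w|}$ cells.

Construct a game machine that starts on an all-zero first tape and treats each group of $b$ cells as one symbol. Here $b$ is a constant large enough to encode the alternating machine's alphabet and a few extra tracks. The game machine counts the groups in binary and parses the count as $1w$. It then simulates the alternating machine on $w$, for which it has at least $2^{|w|}$ groups available. The Writer wins exactly when $w\in L$.

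Given $w$ with $|w|\ge2$, let $\ell+2$ be the integer with binary expansion $1w$. By Lemma 3, the starting position is $(q_0,x^\ell)$, with $q_0$ and $x$ independent of $w$. Put $m=b+6$ and apply Lemma 2 with discount $\gamma^m$. Then apply Lemma 1 with two actions and a code in which $a^m$ encodes $x$.

The resulting information state is $(s,a^k)$, where $s$ is fixed and $k=m\ell$. Its value $U^*$ reaches the fixed threshold $\theta$ exactly when $w\in L$. The binary expansion of $k$ is computable from $w$ in polynomial time. □

## C Appendix: Proof of Theorem 3

We use the following result of Goldwasser, Kalai and Rothblum [6].

> Every language in P has a public-coin interactive proof with perfect completeness and soundness error at most $\frac12$, whose verifier runs in polynomial time and logarithmic space.

The verifier reads its coins and the prover's messages as they arrive.

Let $N=|w|$. Padding inputs to length $2^{\mathrm{poly}(N)}$ turns $L$ into a language in P. A game machine with $\mathrm{poly}(N)$ cells can simulate the verifier for that language without writing out the padding. The Writer supplies the prover's bits and the Opponent supplies the coins. Rejection by the verifier is fatal, and acceptance leads to an idle loop.

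Lemma 3 with $b=1$ gives a queue game and a starting position $(q_*,x_0\cdots x_{\ell-1})$ with $\ell=\mathrm{poly}(N)$. Add *loading states* $g_0,\dots,g_{\ell-1}$ to $Q$, with

$$O(g_i)=\{x_i\},\qquad\Delta(g_i,x)=\{g_{i+1}\}\text{ for all }x,\qquad g_\ell=q_*.$$

From $g_0$ and any queue, legal play reaches the starting position in $\ell$ rounds. Choose $T=2^{\mathrm{poly}(N)}$ so that every legal play from $g_0$ reaches the verifier's verdict in fewer than $T$ rounds. Put $p=1/(2T)$.

The MDP has actions $\Sigma$ and delay $\ell$. Its states are the elements of $Q$, audit states $(q,i)$ for $1\le i\le\ell$, and an absorbing state Dead. The reward is 0 at Dead and 1 elsewhere. The transitions are:

- From $q$ under $x$: go to $(q,1)$ with probability $p$, and otherwise to a uniform element of $\Delta(q,x)$.
- From $(q,i)$ with $i<\ell$: go to $(q,i+1)$.
- From $(q,\ell)$ under $x$: go to $g_0$ if $x\in O(q)$, and to Dead otherwise.

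Thus an audit launched from $s_t$ tests whether $a_{t+\ell}\in O(s_t)$, and that action is chosen before the audit is observed. The process starts at $g_0$ with arbitrary pending actions.

If $w\in L$, the agent follows the honest prover and starts over whenever it observes $g_0$. By perfect completeness it always has a legal move. Every audit is passed, so $U^*=V^*=1$.

Suppose $w\notin L$. Fix a policy and a history ending in $g_0$ at time $t_0$. Draw the Opponent's coins and the audit coins for the next $T$ steps in advance, independently. In the run obtained by suppressing audits, let $J$ be the least $j<T$, if there is one, such that

$$a_{t_0+j+\ell}\notin O(s_{t_0+j}).$$

This index depends only on the Opponent's coins. If it does not exist, then the play is legal and the verifier accepts. The policy, completed arbitrarily after its first illegal move, defines a prover. By soundness, $J$ exists with probability at least $\frac12$.

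Given $J$, the first audit is launched at time $t_0+J$ with probability $p(1-p)^J\ge p/2$. The tested action is then the same as in the run without audits, so the audit fails. Hence Dead is reached by time $t_0+T+\ell$ with probability at least $p/4$.

From any history, the process reaches $g_0$ or Dead within $\ell+1$ steps with probability at least $p$. So from any history it reaches Dead within $W=T+2\ell+1$ steps with probability at least $p^2/4$. The expected number of steps outside Dead is therefore at most $4W/p^2$.

Put $1-\gamma=2^{-N}p^2/(28W)$, which has polynomial bit length, and give the MDP discount $\gamma^7$. Rewards never increase along a trajectory, so

$$U^*\le V^*\le(1-\gamma^7)\frac{4W}{p^2}\le2^{-N}.$$

Since $|\Sigma|\le2^7$, Lemma 1 with $m=7$ reduces the number of actions to two. □

## D Appendix: Proof of Theorem 5

We combine the hidden-clause test used for unobservable MDPs [13, 14] with pairwise independent sampling [3]. The latter lets a single random transition launch many tests.

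Fix a rational $\eta$ with $0<\eta<\min\{1,(1-c)\rho/2\}$. Let $\varphi$ be a CNF formula with $n$ variables and clauses numbered $0,\dots,m-1$. Choose a prime $p\ge2m/\eta$ of polynomial magnitude, and set

$$k=n(p+1),\qquad 1-\gamma=\frac{\eta(1-\rho)}{3k},\qquad\delta=\frac{\rho(1-\gamma)}{\gamma(1-\rho)}.$$

Then $\gamma>\rho$, so $\delta\in(0,1)$, and these parameters give the prescribed $\rho$.

The actions are 0 and 1, and nonabsorbing states record the time modulo $n$. The process begins with a deterministic chain of $2k$ steps, and the initial pending actions are arbitrary. It then idles. At each idle step, with probability $\delta$, it launches a *checker* holding a uniform pair $(u,v)\in\mathbb F_p^2$.

The checker is deterministic. It waits until the time is a multiple of $n$, and then reads $p$ consecutive assignments of $n$ actions each. For $j=0,\dots,p-1$, it tests assignment $j$ against clause

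$$((u+jv)\bmod p)\bmod m.$$

If all tests pass, it enters an absorbing state with reward 1. Otherwise it enters an absorbing state with reward 0. All other rewards are 0. The checker stores only $u,v,j$, the clock and a few flags, so the MDP has polynomial size. It is $\delta$-mild, and a checker launched from time $t$ finishes by time $t+k$.

If $\varphi$ is satisfiable, the agent can repeat a satisfying assignment from time $k$ onward. This gives

$$V^*\ge\sum_{j\ge0}\delta(1-\delta)^j\gamma^{3k+j}\ge\gamma^{3k}\rho\ge\rho-\eta.$$

Suppose $\varphi$ is unsatisfiable, and condition on a launch from time $t$. The actions read by the checker are determined by $s_0,\dots,s_t$, so they are independent of $(u,v)$. Each assignment violates some clause, so each test fails with probability at least $\lfloor p/m\rfloor/p\ge1/(2m)$. The values $u+jv$ are pairwise independent. Hence the number $X$ of failed tests satisfies $\mathbb EX\ge p/(2m)$ and $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives $\Pr[X=0]\le2m/p\le\eta$, and so $V^*\le\eta$.

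The gap $\rho-2\eta$ exceeds $c\rho$. An estimate with error at most $c\rho/2$ therefore decides satisfiability.

For policies, take a variable $x$ and build the construction for both $\varphi\wedge x$ and $\varphi\wedge\neg x$, with common parameters. Let the two copies share the initial chain up to time $k$, and let the first free action $a_k$ select a copy. If exactly one formula is satisfiable, selecting the other loses at least $\rho-2\eta>c\rho$. A policy with loss at most $c\rho$ thus selects a satisfiable formula whenever there is one. Repeating this for each variable, and checking the resulting assignment, decides satisfiability in polynomial time. □
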